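# INVERTING THE EMPIRICAL DISTRIBUTION FUNCTION: BAHADUR–KIEFER LAWS OF ALL ORDERS AND THEIR OPTIMALITY

Claude

*Autonomous unpublished manuscript*

For an i.i.d. uniform sample of size $n$ we find the exact almost sure size of the maximal error in the $k$-th iterated Bahadur approximation of the quantile function, uniformly for $2^k=o(\ln n)$. In this range no procedure making the same number of adaptive evaluations of the empirical distribution function per quantile has an asymptotically smaller error in distribution. For $2^k/\ln n\to\infty$ the iteration stalls at $(1.407\ldots)\ln n/n$, while the best possible error is of order $2^{-k}(\ln n)^2/n$ in probability, at least for $k\le n^{1/10}$. The method also applies to a sorted table of $n$ uniform entries. With probability tending to one, the worst key costs interpolation search $(1+o(1))\ln n/\ln\ln n$ probes, and an optimal strategy $2\log_2\ln n+O(1)$.

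*Key words and phrases:* Oscillation modulus, quantile process, Bahadur–Kiefer representation, adaptive evaluation, interpolation search.

## 0. Introduction and Main Results

Let $\xi_1,\xi_2,\ldots$ be independent and uniformly distributed on $(0,1)$. A sample from a known continuous distribution is reduced to this case by the probability integral transform. Let $F_n$ be the empirical distribution function of $\xi_1,\ldots,\xi_n$, defined on the whole line, and let $0=\xi_{0:n}<\xi_{1:n}<\cdots<\xi_{n+1:n}=1$ be the order statistics. Put

$$F_n^{-1}(p)=\xi_{\lceil np\rceil:n},\qquad D_n=\sup_{0\le t\le1}|F_n(t)-t|,\qquad L=\ln n.$$

Recall that $\sqrt nD_n$ converges in law to the sup-norm $\|B^\circ\|$ of a Brownian Bridge. By Chung (1949) and Mogul'skii (1979),

$$\limsup_{n\to\infty}\sqrt{n/\ln L}\,D_n=2^{-1/2},\qquad\liminf_{n\to\infty}\sqrt{n\ln L}\,D_n=\pi/\sqrt8\qquad\mathbb P\text{-a.s.}\tag{0.1}$$

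Bahadur (1966) observed that a single value of $F_n$ already gives a good approximation of $F_n^{-1}(p)$, namely $2p-F_n(p)$. Stute (1982, Section 3) proposed to repeat this correction:

$$F_n^{(1)}(p)=p,\qquad F_n^{(k+1)}(p)=F_n^{(k)}(p)-F_n(F_n^{(k)}(p))+p.\tag{0.2}$$

The maximal error of the $k$-th approximation is

$$R_{n,k}=\sup_{0<p<1}|F_n^{(k)}(p)-F_n^{-1}(p)|.$$

Thus $R_{n,1}=D_n$. The Bahadur–Kiefer theorem says that $R_{n,2}\sim(LD_n/n)^{1/2}$. Kiefer (1970) proved this in probability, and Shorack (1982) and Deheuvels and Mason (1990) obtained the almost sure version. See Einmahl (1996) for a short proof, and Ahidar-Coutrix (2026) for an extension of the case $k=2$ to directional quantiles.

Stute used his theorem on the oscillation modulus to bound $R_{n,3}$ from above, noted that larger fixed $k$ can be treated alike, and left the true constant open. For a single location parameter, rates for $k$-step estimators were studied by Jurečková and Malý (1995). Franguridi, Gafarov and Wüthrich (2020) point out that further Newton steps need not lead to the exact solution in quantile problems.

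We determine the error of (0.2), show where it ceases to decrease, and compare it with that of every other method. Write

$$\Phi_{n,k}(d)=\frac L{2n}\Big(\frac{2^knd}{L}\Big)^{2^{1-k}},\qquad d>0.$$

**THEOREM 0.1.** *If $2^{k_n}=o(\ln n)$, then*

$$\lim_{n\to\infty}\max_{1\le k\le k_n}\Big|\frac{R_{n,k}}{\Phi_{n,k}(D_n)}-1\Big|=0\qquad\mathbb P\text{-a.s.}$$

For fixed $k$ it follows that $n^{1-2^{-k}}L^{2^{1-k}-1}R_{n,k}$ converges in law to $2^{k2^{1-k}-1}\|B^\circ\|^{2^{1-k}}$. Also, by (0.1),

$$\limsup_{n\to\infty}n^{1-2^{-k}}L^{2^{1-k}-1}(\ln L)^{-2^{-k}}R_{n,k}=2^{(2k-1)2^{-k}-1}\qquad\mathbb P\text{-a.s.}$$

For $k=2$ this is Kiefer's $2^{-1/4}$. For $k=3$ it identifies the constant in Stute's formula (3.3) as $2^{-3/8}$.

After about $\log_2\ln n$ steps the relevant increments are of Poisson type, and some orbits of (0.2) are caught in an oscillation. Let

$$\psi(t)=e^t-1-t,\qquad\lambda=\max_{t>0}\,[t-\psi(\psi(t))]=0.710\ldots$$

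**THEOREM 0.2.** *If $2^{k_n}/\ln n\to\infty$, then*

$$\lim_{n\to\infty}\sup_{k\ge k_n}\Big|\frac{nR_{n,k}}{\ln n}-\frac1\lambda\Big|=0\qquad\mathbb P\text{-a.s.}$$

We do not determine the constant in the transitional case, where $2^k$ has the exact order $\ln n$.

A *scheme* $S$ of order $k$ assigns to each $p$ real numbers $z_1(p),\ldots,z_k(p)$. Here $z_1(p)$ is nonrandom, and $z_{j+1}(p)$ is an arbitrary function of $n$, $p$ and $F_n(z_1(p)),\ldots,F_n(z_j(p))$. The iteration (0.2) is one example. The error of a scheme is

$$R(S)=\max_{1\le i<n}|z_k(i/n)-\xi_{i:n}|.$$

Our upper bounds hold for the supremum over all $p$ as well.

**THEOREM 0.3.** *Let $S_n$ be any scheme of order $k_n$.*

(i) *If $2^{k_n}=o(\ln n)$, then for all $x,\varepsilon>0$*

$$\liminf_{n\to\infty}\mathbb P\big(R(S_n)\ge(1-\varepsilon)\Phi_{n,k_n}(x/\sqrt n)\big)\ge\mathbb P(\|B^\circ\|>x).$$

(ii) *There are absolute constants $c_1,c_2>0$ such that, if $\log_2\ln n\le k_n\le n^{1/10}$, then*

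$$\mathbb P\big(R(S_n)\ge c_12^{-k_n}L^2/n\big)\to1,$$

*whereas* (0.2) *followed by bisection has error at most $c_22^{-k_n}L^2/n$ for all large $n$, $\mathbb P$-a.s.*

Theorem 0.1 gives the reverse of the inequality in (i) for $R_{n,k_n}$, with $\limsup$ and $1+\varepsilon$. Hence for $2^k=o(\ln n)$ the iteration is optimal among all schemes, including its constant and its limit law.

Interchanging $F_n$ and $F_n^{-1}$ leads to the problem of searching a sorted table. Given a key $x\in(0,1)$, a *strategy* reads entries $\xi_{i:n}$ one at a time. Each index is a Borel function of the entries already read for this key, and no other information on the table is available. The search ends when two entries with $\xi_{l:n}<x\le\xi_{l+1:n}$ are known, the entries $0$ and $1$ being free.

*Interpolation search* (Peterson (1957)) starts from $l=0$, $r=n+1$. It reads the entry with index

$$l+\Big\lceil(r-l-1)\frac{x-\xi_{l:n}}{\xi_{r:n}-\xi_{l:n}}\Big\rceil,\tag{0.3}$$

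which replaces $l$ if the entry is less than $x$, and $r$ otherwise. Its average cost is about $\log_2\ln n$; see Yao and Yao (1976), Perl, Itai and Avni (1978), and Gonnet, Rogers and George (1980). Yao and Yao showed that this is optimal on average, up to an additive constant.

Let $H_n$ be the largest number of probes needed for any key. For hashing, this quantity was studied by Gonnet (1981). We know of no corresponding result for sorted random tables.

**THEOREM 0.4.** (i) *For interpolation search, $H_n\sim\ln n/\ln\ln n$, $\mathbb P$-a.s.*

(ii) *There is an absolute constant $C$ such that every sequence of strategies has $H_n\ge2\log_2\ln n-C$ with (inner) probability tending to one. Interpolation search followed by bisection has $H_n\le2\log_2\ln n+C$ for all large $n$, $\mathbb P$-a.s.*

Repeated use of the oscillation modulus misses the constants in Theorem 0.1, because the largest increments on different scales occur at different places. At a single place, all scales share one large deviation budget of size about $\ln n$. The worst orbit spends $\frac12\ln n$ on its last step, $\frac14\ln n$ on the step before, and so on. This way of dividing a budget among scales is familiar from the generalized random energy model of Derrida (1985).

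Section 1 provides a decoupling inequality and two exponential bounds. Section 2 extends Stute's upper bound to several scales at once. Theorems 0.1 and 0.3 are completed in Section 3, Theorem 0.2 is proved in Section 4, and Theorem 0.4 in Section 5.

## 1. Two Preliminary Lemmas

A scheme working at one quantile may evaluate $F_n$ near another, so failures at different quantiles need not be independent. The first lemma limits the effect of this dependence. Its proof uses the familiar device of passing to a random subset.

**LEMMA 1.1.** *Let $Z_1,\ldots,Z_M$ be independent random elements, and let $h\ge1$. Suppose that each of the events $E_1,\ldots,E_M$ has the following property: $E_l$ can be decided by inspecting $Z_l$ and at most $h$ other variables, each chosen measurably on the basis of those already seen. Put $\pi_l=\mathbb P(E_l\mid Z_m,\ m\ne l)$. Then for $s>0$*

$$\mathbb P\Big(\sum_l\pi_l\ge s,\ \sum_l1_{E_l}<\frac s{16h}\Big)\le8hM\exp\Big(-\frac s{64h}\Big).$$

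PROOF. The bound is trivial for $s<1$. Mark the indices independently of each other and of $Z=(Z_1,\ldots,Z_M)$, each with probability $1/(2h)$. Let $E_l'$ be the event that $l$ is marked, $E_l$ occurs, and no other marked variable is inspected in deciding $E_l$.

Given the marks and the unmarked variables, $E_l'$ depends on $Z_l$ only. These events are therefore conditionally independent, and the conditional probability $\pi_l'$ of $E_l'$ is the integral of $1_{E_l'}$ with respect to $Z_l$ alone. With $Y=\sum\pi_l'$, Chernoff's bound gives

$$\mathbb P\Big(Y\ge\frac s{8h},\ \sum_l1_{E_l}<\frac s{16h}\Big)\le\exp\Big(-\frac s{64h}\Big).$$

For fixed $Z$, the average of $1_{E_l'}$ over the marks is at least $1_{E_l}/(4h)$. By Fubini's theorem, $\mathbb E(Y\mid Z)\ge\sum\pi_l/(4h)$. Since $Y\le M$ and $s\ge1$, we get $\mathbb P(Y\ge s/(8h)\mid Z)\ge1/(8hM)$ on $\{\sum\pi_l\ge s\}$. The assertion follows. □

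For an interval $I\subset[0,1]$ of length $|I|$, let $N_n(I)$ be the number of $\xi_1,\ldots,\xi_n$ in $I$, and put $\nu_n(I)=N_n(I)-n|I|$.

**LEMMA 1.2.** (a) *For bounded Borel $g$ and $s>0$,*

$$\mathbb P\Big(\int g\,d\nu_n-n\int_0^1\psi(g(x))\,dx\ge s\ \text{ for some }n\Big)\le e^{-s}.$$

(b) *For each $\delta>0$ there is $\kappa$ such that the following holds. If $\zeta$ is binomial with variance $\sigma^2>0$ and $\kappa\sigma\le z\le\sigma^2/\kappa$, then both $\mathbb P(\zeta-\mathbb E\zeta>z)$ and $\mathbb P(\zeta-\mathbb E\zeta<-z)$ are at least $\exp[-(1+\delta)z^2/(2\sigma^2)]$.*

Part (a) is the maximal inequality for the positive supermartingale $\exp[\sum_{i\le n}g(\xi_i)-n\int(e^g-1)]$. Part (b) is Kolmogorov's lower exponential bound; see Stout (1974, Theorem 5.2.2).

## 2. Oscillations on Several Scales

In the proofs of this section $r$ is defined by $2^r\le n<2^{r+1}$, so that $L\sim r\ln2$. The letter $C$ denotes constants which may change from line to line.

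**LEMMA 2.1.** *There is $C_0\ge1$ such that for each $\varepsilon>0$, with probability one, for all large $n$ and all intervals $I\subset[0,1]$,*

$$|\nu_n(I)|+2\le C_0\sqrt{L\max(n|I|,L)},\tag{2.1}$$

$$N_n(I)\le(1+\varepsilon)L/\ln L\qquad\text{if }n|I|\le2(\ln L)^3.\tag{2.2}$$

PROOF. For intervals whose endpoints are multiples of $1/n$, (2.1) follows from Bernstein's inequality and Borel–Cantelli. It extends to all intervals by monotonicity of $N_n$.

An interval as in (2.2) lies in one of $2^r$ fixed intervals $J$ of length at most $3(\ln r)^32^{-r}$. Apply Lemma 1.2(a) to $g=t1_J$, with $e^t=r/(\ln r)^4$ and $s=r\ln2+\varepsilon r/2$. The exceptional probabilities are summable over $J$ and $r$. Hence eventually $tN_n(J)\le s+O(r/\ln r)$, where $t\sim\ln L$. □

Let $\Omega_n$ be the event that (2.1) holds for all $I$. On $\Omega_n$,

$$n|I|\le2N_n(I)+CL,\qquad N_n(I)\le2n|I|+CL.\tag{2.3}$$

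Moreover, the ratio of $N_n(I)$ and $n|I|$ is close to one as soon as either is large compared with $L$.

The next lemma expresses the common budget mentioned in the introduction. For $m=1$ it is a version of Stute's upper bound.

**LEMMA 2.2.** *For $m\in\mathbb N$ and $\varepsilon>0$ there is $K$ such that, with probability one, for all large $n$,*

$$\sum_{j=1}^m\frac{\nu_n(I_j)^2}{2n|I_j|}\le\ln\frac1{|I_m|}+\varepsilon L$$

*whenever the intervals $I_1,\ldots,I_m\subset[0,1]$ have a common endpoint, $|I_j|\ge K|I_{j+1}|$ for $j<m$, and $n|I_m|\ge KL$.*

PROOF. Let $\eta$ be a small power of $1/2$, and put $K=\eta^{-2}$. The constants in $O(\cdot)$ depend on $m$ only.

Define integers $s_j$ by $2^{-s_j-1}<|I_j|\le2^{-s_j}$. Let $I_j'\supset I_j$ be the smallest closed interval whose endpoints are multiples of $\eta2^{-s_j}$, and put $x_j=\nu_n(I_j')/(n|I_j'|)^{1/2}$. By (2.1), $x_j=O(\sqrt L)$. Applying (2.1) to the two pieces of $I_j'\setminus I_j$, we see that $x_j$ differs from $\nu_n(I_j)/(n|I_j|)^{1/2}$ by $O(\sqrt{\eta L})$. It therefore suffices to bound $\frac12\sum x_j^2$.

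Round $x_j/(n|I_j'|)^{1/2}$ towards zero to a multiple $t_j$ of $\eta(r2^{s_j-r})^{1/2}$, and let $g=\sum t_j1_{I_j'}$. Then $\sup|g|=O(\eta)$. For $i<j$,

$$n|t_it_j|\,|I_j'|=O\big(L\sqrt{|I_j|/|I_i|}\big)=O(\eta L).$$

Consequently

$$\int g\,d\nu_n-n\int\psi(g)=\frac12\sum x_j^2+O(\eta L).$$

Given $r$ and $s_m$, there are at most $C(m,\eta)r^m2^{s_m}$ possible functions $g$. Indeed, each $s_j$ has $O(r)$ values, each $t_j$ has $O(1/\eta)$ values, and every $I_j'$ meets $I_m'$. Apply Lemma 1.2(a) with $s=s_m\ln2+\eta r$. The exceptional probabilities are summable over $g$, $s_m$ and $r$. So eventually $\frac12\sum x_j^2\le\ln(1/|I_m|)+O(\eta L)$. □

On intervals of length $O(L/n)$ the appropriate bounds are of Erdős–Rényi type; compare Mason, Shorack and Wellner (1983) and Deheuvels and Mason (1992). We need only the following case.

**LEMMA 2.3.** *Fix real $s,t$ and positive $A,\varepsilon$. With probability one, for all large $n$,*

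$$s\nu_n(I)+t\nu_n(J)\le n|I|\psi(s)+n|J|\psi(t)+(1+\varepsilon)L$$

*for all disjoint adjacent intervals $I,J\subset[0,1]$ of length at most $AL/n$. Either interval may be empty.*

PROOF. By (2.2), rounding the three endpoints to multiples of $2^{-r}$ changes both sides by $o(L)$. This leaves $O(r^22^r)$ functions $s1_I+t1_J$. Apply Lemma 1.2(a) with threshold $r\ln2+\varepsilon r/2$, and then Borel–Cantelli. □

We turn to the iteration, and first dispose of extreme values of $p$. Put $c_n=\sqrt L/n$. Since $nc_n/\ln\ln n\to\infty$, a theorem of Wellner (1978) gives

$$\sup_{c_n\le x\le1}|F_n(x)/x-1|\to0\qquad\mathbb P\text{-a.s.}$$

Suppose that this supremum is at most $1/4$. For $2c_n\le p\le1/2$, the map $x\mapsto x-F_n(x)+p$ sends $\Delta_p=[p/2,3p/2]$ into itself. For $p<2c_n$, it sends $[-6c_n,4c_n]$ into itself. In each case the interval contains $p$ and $F_n^{-1}(p)$. The case $p>1/2$ is symmetric. Thus levels within $2c_n$ of $0$ or $1$ have error at most $10c_n=o(L/n)$ for all $k$, and may be ignored in upper bounds.

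For the remaining $p$, write the points of $\Delta_p\subset[0,1]$ as $F_n^{-1}(p)+y/n$. Let $I(y)$ be the left-open, right-closed interval between this point and $F_n^{-1}(p)$. In the coordinate $y$, (0.2) takes the form $y_{j+1}=G(y_j)$, where

$$|G(y)+\operatorname{sgn}(y)\,\nu_n(I(y))|\le1.\tag{2.4}$$

By (2.1),

$$|G(y)|\le C_0\sqrt{L\max(|y|,L)}.\tag{2.5}$$

Since $|y_1|\le nD_n$, and $nD_n\ge L$ eventually, induction gives

$$|y_j|\le C_0^2b_j,\qquad b_j:=L(nD_n/L)^{2^{1-j}}.\tag{2.6}$$

In particular, with $C_1=e^2C_0^2$, almost surely for large $n$,

$$nR_{n,k}\le C_1L\qquad\text{for all }k\ge k_0:=\lceil\log_2L\rceil.\tag{2.7}$$

**LEMMA 2.4.** *If $2^{k_n}=o(L)$, then $\limsup_n\max_{k\le k_n}R_{n,k}/\Phi_{n,k}(D_n)\le1$, $\mathbb P$-a.s.*

PROOF. We have $n\Phi_{n,k}(D_n)=2^{k2^{1-k}-1}b_k\ge b_k/2$. So it suffices to consider $2\le k\le k_n$ and those $p$ for which $|y_k|\ge b_k/2$. By (0.1), uniformly in $j<k_n$,

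$$\ln b_j=2^{-j}L+o(L),\qquad b_j/b_{j+1}=b_{j+1}/L\to\infty.$$

Fix $\varepsilon>0$ and a large integer $m_0$, and let $m=\min(m_0,k-1)$. Using (2.5) backwards from $y_k$, we get $|y_j|\ge c(m_0)b_j$ for $k-m\le j\le k$, with $c(m_0)>0$. Together with (2.6), this shows that Lemma 2.2 applies to $I(y_{k-m}),\ldots,I(y_{k-1})$. By (2.4), the numbers $e_i=y_{k-i+1}^2/(2|y_{k-i}|)$ therefore satisfy

$$\sum_{i=1}^me_i\le Q:=(1-2^{1-k}+\varepsilon)L$$

for large $n$. Put $\omega=1-2^{-m}$, and note that $\sum_{i\le m}(i-1)2^{-i}=1-(m+1)2^{-m}$. Apply the arithmetic-geometric mean inequality to the numbers $2^ie_i$ with weights $2^{-i}/\omega$. This yields

$$|y_k|=|y_{k-m}|^{2^{-m}}\prod_{i=1}^m(2e_i)^{2^{-i}}\le2^{(m+1)2^{-m}-1}(Q/\omega)^\omega|y_{k-m}|^{2^{-m}}.$$

If $m=k-1$, then $Q/\omega\le(1+2\varepsilon)L$ and $|y_1|\le nD_n$. The right-hand side is then at most $(1+2\varepsilon)n\Phi_{n,k}(D_n)$. Otherwise $m=m_0$, and by (2.6) it is at most

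$$(2^{m+1}C_0^2)^{2^{-m}}\,\frac{1+\varepsilon}{\omega}\cdot\frac{b_k}2.$$

For large $m_0$ this does not exceed $(1+2\varepsilon)b_k/2$. □

## 3. Lower Bounds for Arbitrary Schemes

Fix a scheme and an integer $K\ge1$. For integers $w\ge1$ and $Kw\le i\le n-Kw$, the *$w$-windows* of $i$, of the first and second type, are

$$(\xi_{i-w:n},\xi_{i+Kw:n})\qquad\text{and}\qquad(\xi_{i-Kw:n},\xi_{i+w:n}).$$

Call $i$ *$(j,w)$-hidden* if one of its two windows contains none of $z_1(i/n),\ldots,z_j(i/n)$. Let $A_j(w)$ be the number of such indices. The windows are asymmetric because knowing the endpoints of a symmetric window would halve the variance of $\xi_{i:n}$ and spoil the constant.

**LEMMA 3.1.** *Let $w'\ge1$ be an integer with $Kw'\le w$. Let $\zeta$ be binomial with parameters $(K+1)w-1$ and $1/(K+1)$, and let $\rho>0$ be a lower bound for both probabilities $\mathbb P(\pm(\zeta-\mathbb E\zeta)>w'+1)$. Then for $a>0$*

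$$\mathbb P\Big(A_j(w)\ge a,\ A_{j+1}(w')<\frac{\rho a}{64j}\Big)\le16jn^3\exp\Big(-\frac{\rho a}{512Kjw}\Big).$$

PROOF. Fix a type, say the first, and a residue class of indices modulo $(K+1)w$. The corresponding windows $W_i$ are disjoint. Condition on all order statistics outside them. The contents $Z_i$ of the windows are then independent, and each is an ordered uniform sample of size $(K+1)w-1$.

Let $V_i$ be the event that $z_1(i/n),\ldots,z_j(i/n)$ avoid $W_i$. Let $E_i$ be the event that, in addition, $i$ is $(j+1,w')$-hidden. Each evaluation of $F_n$ requires the content of at most one window. Hence $E_i$ is decided by $Z_i$ and at most $j$ other variables.

The event $V_i$ does not depend on $Z_i$, and on $V_i$ neither does $z=z_{j+1}(i/n)$. Let $\mu$ divide $W_i$ in the ratio $1:K$. The number of sample points in $W_i\cap(0,\mu]$ is distributed as $\zeta$, and $w-1<\mathbb E\zeta<w$.

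If $z\le\mu$ and this number is less than $w-w'$, then $z<\xi_{i-w':n}$. If $z>\mu$ and the number is at least $w+w'$, then $z>\xi_{i+w':n}$. Both $w'$-windows of $i$ lie in $W_i$, so $E_i$ occurs in either case. Thus $\pi_i\ge\rho1_{V_i}$. The second type is symmetric.

Apply Lemma 1.1 with $s=\rho v$, for both types, all classes and all integers $v$ with $a/(8Kw)\le v\le n$. Outside an event of the stated probability, every class with $\sum1_{V_i}\ge a/(8Kw)$ satisfies

$$\sum1_{E_i}\ge\frac{\rho}{16j}\sum1_{V_i}.$$

If $A_j(w)\ge a$, then one type accounts for at least $a/2$ indices. There are at most $2Kw$ classes, so at least $a/4$ of these indices lie in classes to which the last inequality applies. Summation completes the proof. □

For $0<\beta<1$, an order $k$ with $2^k\le L$, and an integer $w_1\in[\sqrt n/L,\sqrt nL]$, put

$$X=\frac{2^kw_1}{\beta L},\qquad v_j=\beta L2^{j-k-1}X^{2^{1-j}},\qquad w_j=\lfloor v_j\rfloor,\qquad1\le j\le k.\tag{3.1}$$

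Then $v_1=w_1$. Uniformly in $j$, $k$ and $w_1$ we have $X=n^{1/2+o(1)}$ and

$$v_j=n^{2^{-j}+o(1)},\qquad\frac{v_j}{v_{j+1}}=\frac12X^{2^{-j}},\qquad\frac{v_{j+1}^2}{2v_j}=\beta2^{j-k}L.\tag{3.2}$$

**LEMMA 3.2.** *Given $\beta$, choose first $K$ and then $u$ sufficiently large. For all large $n$, all schemes, all $w_1$ as above and all $k$ with $2^k\le L/u$,*

$$\mathbb P\big(A_1(w_1)\ge ne^{-2\sqrt L},\ A_k(w_k)<n^{(1-\beta)/2}\big)\le n^{-4}.$$

PROOF. Fix $\beta<\beta'<(1+\beta)/2$. For large $n$ we have $v_j/v_{j+1}\ge\frac12e^{u/2}$ for $j<k$, and $v_k\ge\frac12\beta Le^{u/2}$. Also $\beta2^{j-k}L\ge2\beta u$.

For $w=w_j$, the variance of $\zeta$ in Lemma 3.1 is asymptotic to $Kv_j/(K+1)$. If $K$ and then $u$ are large, Lemma 1.2(b) and (3.2) therefore allow us to use Lemma 3.1 with $w'=w_{j+1}$ and

$$\rho_j=\exp(-\beta'2^{j-k}L).\tag{3.3}$$

Put $a_1=ne^{-2\sqrt L}$ and $a_{j+1}=\rho_ja_j/(64j)$. Since $k\le\log_2L$, we have $(64k)^k=n^{o(1)}$. Hence, for $j<k$,

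$$a_{j+1}\ge n^{1-\beta'(1-2^{-j})-o(1)},\qquad\frac{a_{j+1}}{w_j}\ge n^{(1-\beta')(1-2^{-j})-o(1)}\ge n^{(1-\beta')/3}.$$

Each of the $k-1$ exceptional probabilities in Lemma 3.1 is thus smaller than any power of $1/n$. Finally, $a_k\ge n^{(1-\beta)/2}$. □

To start the recursion, split $\{1,\ldots,n-1\}$ into blocks of between $m$ and $2m$ consecutive indices, where $m=\lfloor ne^{-\sqrt L}\rfloor$. On each block let $g(i)$ be constant and equal to a median of the numbers $z_1(i/n)-i/n$ over that block. The function $g$ is nonrandom. Put

$$D_n^*=\max_{1\le i<n}|\xi_{i:n}-i/n-g(i)|,\qquad d_n=\min(D_n^*,L/\sqrt n).$$

**LEMMA 3.3.** *Let $2^{k_n}=o(L)$ and $\varepsilon>0$, and let schemes of order $k_n$ be given. With probability one, for all large $n$ such that $D_n^*\ge4/(L\sqrt n)$,*

$$\max_i|z_k(i/n)-\xi_{i:n}|\ge(1-\varepsilon)\Phi_{n,k}(d_n),\qquad1\le k\le k_n.$$

PROOF. On $\Omega_n$, the numbers $\xi_{i:n}-i/n$ vary within a block by $O(\sqrt{Lm}/n)=o(d_n)$. In a block where $D_n^*$ is attained, at least half of the indices therefore satisfy $|z_1(i/n)-\xi_{i:n}|\ge(1-o(1))d_n$.

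Take $1/2\le\beta<1$ and $w_1=\lfloor\beta nd_n\rfloor$. By (2.1), $|\xi_{i\pm w_1:n}-\xi_{i:n}|\le(1+o(1))\beta d_n$. Consequently

$$A_1(w_1)\ge m/2-2Kw_1\ge ne^{-2\sqrt L}.\tag{3.4}$$

Sum the bound of Lemma 3.2 over all possible $k$ and $w_1$, and apply Borel–Cantelli. Eventually there is a $(k,w_k)$-hidden index $i$ for every $k\le k_n$. Since $w_k/L\to\infty$ uniformly, (2.1) and (3.1) give

$$|z_k(i/n)-\xi_{i:n}|\ge(1-o(1))w_k/n=(1-o(1))\beta\,\Phi_{n,k}(d_n).$$

Choose $\beta>1-\varepsilon$. □

PROOF OF THEOREM 0.1. For (0.2) we have $g=0$. By (0.1) and (2.1), $d_n=D_n^*\sim D_n$, and the condition on $D_n^*$ holds eventually. Combine Lemmas 2.4 and 3.3. □

PROOF OF THEOREM 0.3. Fix finitely many $t\in(0,1)$. The vector of the variables $\sqrt n(\xi_{i:n}-i/n)$, $i=\lceil nt\rceil$, converges in law to that of the $B^\circ(t)$, uniformly over rectangles. By Anderson (1955), a centered Gaussian law gives no more mass to a translate of a centered cube than to the cube itself. Letting the points $t$ become dense, we obtain

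$$\liminf_{n\to\infty}\mathbb P(\sqrt nD_n^*>x)\ge\mathbb P(\|B^\circ\|>x),\qquad x>0.\tag{3.5}$$

With Lemma 3.3 this proves (i).

For the upper bound in (ii), note that by (2.7) the point $F_n^{(k_0)}(p)$ is the midpoint of an interval of length $2C_1L/n$ containing $F_n^{-1}(p)$. Each evaluation at the current midpoint halves this interval. The error at order $k$ is at most $2^{k_0-k}C_1L/n\le2C_12^{-k}L^2/n$.

For the lower bound, write $k=k_n$. Use Lemma 3.2 with $\beta=1/2$, $w_1=\lceil\sqrt n/L\rceil$ and the largest order $k_1$ such that $2^{k_1}\le L/u$. Then $k_1<k$. By (3.5) and the proof of (3.4), with probability tending to one,

$$A_{k_1}(w)\ge n^{1/4},\qquad w:=w_{k_1}=O(L).$$

If $u$ is large, then $w\ge L$, and on $\Omega_n$ all $w$-windows have length at least $(K+1)w/(2n)$.

Fix a type and a class, and condition as in Lemma 3.1 with $j=k_1$. We may assume that the windows have the length just stated. Redefine $E_i$ as the intersection of $V_i$ with the event

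$$|z_k(i/n)-\xi_{i:n}|\ge\tau:=2^{k_1-k}L/(40n).$$

A given spacing in $W_i$ exceeds the fraction $\theta=L/(10(K+1)w)$ of its length with probability at least $(1-\theta)^{(K+1)w}\ge n^{-1/8}$. So with at least this probability, $\xi_{i+1:n}-\xi_{i-1:n}\ge L/(20n)$.

Given all other order statistics, $\xi_{i:n}$ is uniform in this gap. On $V_i$ the first $k_1$ evaluations are then determined, and each later one has at most two possible outcomes. Hence $z_k(i/n)$ has at most $2^{k-k_1-1}$ possible values. Their $\tau$-neighborhoods cover at most half of the gap, and therefore $\pi_i\ge\frac12n^{-1/8}1_{V_i}$.

For one of the $O(L)$ choices of type and class we thus have $\sum\pi_i\ge n^{1/8}/(8Kw)$. Lemma 1.1 with $h=k\le n^{1/10}$ shows that some $E_i$ occurs with probability tending to one. Finally, $\tau\ge2^{-k}L^2/(80un)$. □

## 4. Saturation of the Iteration

Put $\chi(x)=x\ln x-x+1$ and, for $a,b>0$,

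$$\phi(a,b)=b\,\chi(1+a/b)=\max_t\,[ta-b\psi(t)].$$

The maximum is attained where $\psi'(t)=a/b$. Let $t_0>0$ be a point at which $\lambda$ is attained, and put $s_0=\psi(t_0)$. Then

$$\lambda=t_0-\psi(s_0),\qquad\psi'(s_0)\psi'(t_0)=1.\tag{4.1}$$

Also $0<\lambda=[t_0-\psi(t_0)]+[s_0-\psi(s_0)]\le2\phi(1,1)<1$.

**LEMMA 4.1.** *If $2^{k_n}/L\to\infty$, then $\limsup_n\sup_{k\ge k_n}nR_{n,k}/L\le1/\lambda$, $\mathbb P$-a.s.*

PROOF. Use the notation of (2.4). Let $J_0$ be the interval of all $|y|\le C_1L$ which correspond to points of $\Delta_p$. Let $J_{j+1}$ be the smallest closed interval containing $0$ and $G(J_j)$. By (2.5), $J_1\subset J_0$, so the $J_j$ decrease. By (2.7), $y_k\in J_j$ for $k\ge k_0+j$.

Fix $m$ and $\varepsilon$. For some $j<m$ we have $|J_j|-|J_{j+1}|\le2C_1L/m$. Write $J_j=[-b,a]$ and $\tau=2C_1L/m+3$. The argument below is symmetric, so assume $a\ge b$. By (2.4), there are $y,y'\in J_j$ with

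$$-\operatorname{sgn}(y)\,\nu_n(I(y))\ge a-\tau,\qquad\operatorname{sgn}(y')\,\nu_n(I(y'))\ge b-\tau.$$

*Case 1: $y\ge0$.* Fix $\sigma>0$ with $1-e^{-\sigma}\ge\lambda$. Lemma 2.3 with $s=-\sigma$ gives $\sigma(a-\tau)\le a\psi(-\sigma)+(1+\varepsilon)L$. Hence $\lambda a\le(1+\varepsilon)L+\sigma\tau$.

*Case 2: $y<0\le y'$.* Lemma 2.3 gives

$$t_0(a-\tau)+s_0(b-\tau)\le b\psi(t_0)+a\psi(s_0)+(1+\varepsilon)L.$$

The terms in $b$ cancel, and $\lambda a\le(1+\varepsilon)L+(s_0+t_0)\tau$.

*Case 3: $y,y'<0$.* Here $N_n(I(y'))\le|y'|-b+\tau$. Thus $|y'|\ge b-\tau$ and $N_n(I(y'))\le\tau$. The interval $I(y)\setminus I(y')$ has length at most $\tau/n$ and contains at least $a-2\tau$ points. Lemma 2.3 with $s=1$ gives $a\le(1+\varepsilon)L+4\tau$.

In all cases $\lambda|y_k|\le(1+\varepsilon)L+C\tau$ for $k\ge k_0+m$, uniformly in $p$. Since $k_n-k_0\to\infty$, and $m$ and $\varepsilon$ are arbitrary, the lemma follows. □

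For the converse we look for a short interval on which the sample forces an oscillation. Given $\ell=\ell_n\ge1$, divide $[0,1]$ into cells of length $\ell/n$ and a remainder. Call a cell *regular* if it contains exactly $\lfloor\ell\rfloor$ sample points.

**LEMMA 4.2.** *If $\ell=O(L)$, then with probability one there are at least $n/L^2$ regular cells for all large $n$.*

PROOF. For a Poisson process of intensity $n$, the cells are regular independently, each with probability at least $c\ell^{-1/2}$. Fewer than $n/L^2$ are regular with probability at most $\exp(-c'nL^{-3/2})$. Conditioning on a total of $n$ points increases this by a factor $O(\sqrt n)$. □

**LEMMA 4.3.** *If $2^{k_n}/L\to\infty$, then $\liminf_n\inf_{k\ge k_n}nR_{n,k}/L\ge1/\lambda$, $\mathbb P$-a.s.*

PROOF. *Step 1: four profiles.* Fix $0<\varepsilon<1$, and put $a=(1-\varepsilon)/\lambda$ and $b=a\psi'(s_0)$. By (4.1), $a/b=\psi'(t_0)$. Therefore

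$$\phi(a,b)+\phi(b,a)=t_0a-b\psi(t_0)+s_0b-a\psi(s_0)=1-\varepsilon.$$

Let $\bar a=\max(a,b)$ and $\underline a=\min(a,b)$. Take $\gamma>0$ and $T\ge\max(1,4\bar a)$.

A *profile* is specified by a center $z=\pm2\bar a$ and an ordering $(a^+,a^-)$ of $a,b$. It is the continuous function $\Gamma$ on $[-2T,2T]$ with $\Gamma(\pm2T)=0$, $\Gamma(z)=z$,

$$\Gamma=z+a^+\ \text{ on }\Big[-T,\ z-\frac{a^-}{1+\gamma}\Big],\qquad\Gamma=z-a^-\ \text{ on }\Big[z+\frac{a^+}{1+\gamma},\ T\Big],$$

which is linear on the four remaining intervals. Its slope on the two outer intervals is $O(1/T)$. Hence for large $T$ we have $\Gamma'<1$ and

$$\int\chi(1-\Gamma')=\phi\Big(a,\frac b{1+\gamma}\Big)+\phi\Big(b,\frac a{1+\gamma}\Big)+O(1/T).$$

Fix $\gamma$ and $T$ so that this is at most $1-\varepsilon/2$, and so that $C_1+2C_0\sqrt T<2T$.

Take $\ell=4TL$. Condition on all cell counts and on the points in the remainder. The contents of the cells are then independent. In a regular cell with midpoint $x_0$ use the coordinate $u=n(x-x_0)/L$, and let $N(u)$ count the points of the cell with coordinate at most $u$. For a small $\eta>0$, say that the cell *follows* $\Gamma$ if

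$$|N(u)/L-(2T+u-\Gamma(u))|\le\eta,\qquad|u|\le2T.$$

This has conditional probability at least $n^{-1+\varepsilon/3}$ for large $n$. To see this, take a fixed fine partition containing the corners of $\Gamma$. On its pieces prescribe counts which are within $O(1)$ of $L\int(1-\Gamma')$ and have sum $\lfloor\ell\rfloor$. By Stirling's formula, independent Poisson counts take these values with probability $\exp[-L\int\chi(1-\Gamma')+O(\ln L)]$. Conditioning on their sum only increases the probability.

*Step 2: the orbit in such a cell.* Attach to a regular cell the level $p=i/n$, where $i$ is the rank in the sample of its $\lfloor\ell/2\rfloor$-th point. Suppose that the cell follows $\Gamma$. For large $n$, the map (0.2) in the coordinate $u$ then differs from $\Gamma$ by at most $2\eta$ on the cell. The coordinate of $F_n^{-1}(p)$ is within $2\eta$ of $z$.

For $|u|\le T$, put $v=(u-z)/a^+$ to the right of $z$, and $v=(z-u)/a^-$ to the left. The map $\Gamma$ changes the side and replaces $v$ by $\min(1,(1+\gamma)v)$. The true map has an additional error of at most $\eta'=2\eta/\underline a$ in $v$.

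Let $v_0=\underline a/(2\bar a)$, and take $\eta$ so small that $\eta'\le\gamma v_0/2$ and $(1+\gamma)(1-\eta')\ge1$. Suppose that an iterate satisfies

$$|u|\le T,\qquad|u-z|\ge\underline a/2.\tag{4.2}$$

Then $v\ge v_0$, and all later iterates stay in $[-T,T]$ and alternate sides. At each step the new value of $v$ is at least $\min(1-\eta',v+\gamma v_0/2)$. After $m=\lceil2/(\gamma v_0)\rceil$ steps we therefore have $v\ge1-\eta'$ forever.

*Step 3: choice of the profile.* Suppose that the orbit first enters the cell at the point $u$. This point and the entrance time do not depend on the content of the cell. Choose $z=2\bar a$ if $u>T$ or $-T\le u\le0$, and $z=-2\bar a$ otherwise.

If $|u|\le T$, then (4.2) holds at entrance. If $u>T$, then $\Gamma(u)\in[0,z-a^-]$. If $u<-T$, then $\Gamma(u)\in[z+a^+,0]$. In the last two cases, for small $\eta$, (4.2) holds one step later. The side of $z$ occupied at any later time does not depend on the ordering $(a^+,a^-)$. Given a parity, we can thus choose the ordering so that times of this parity fall on the side with amplitude $a$.

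For the $l$-th regular cell, let $E_l$ be the event that its orbit enters it by time $k_0$ and that the cell follows the profile just chosen. This event is decided by the cell and at most $k_0$ others. If the entrance takes place by time $k_0$, then $\pi_l\ge n^{-1+\varepsilon/3}$.

By (2.1), the coordinate of $F_n^{-1}(p)$ is at most $2C_0\sqrt T$ in absolute value. By (2.7) and the choice of $T$, almost surely for large $n$ every regular cell is entered by time $k_0$. Lemma 4.2 then gives $\sum\pi_l\ge n^{\varepsilon/3}/L^2$. By Lemma 1.1 and Borel–Cantelli, eventually some $E_l$ occurs for each of the two parities. Hence

$$nR_{n,k}/L\ge a(1-\eta')-2\eta\qquad\text{for all }k\ge k_0+m+1.$$

Let $\eta$ and then $\varepsilon$ tend to zero. □

Lemmas 4.1 and 4.3 prove Theorem 0.2.

## 5. Searching a Random Table

At any stage of interpolation search, put

$$d^-=n(x-\xi_{l:n}),\qquad d^+=n(\xi_{r:n}-x),\qquad m=r-l-1.$$

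The number of sample points below $x$ differs from the index (0.3) by at most

$$1+|\nu_n((\xi_{l:n},x))|+\frac{d^-}{d^-+d^+}\,|\nu_n((\xi_{l:n},\xi_{r:n}))|.$$

On $\Omega_n$ this is at most $2C_0\sqrt{L\max(d^-,L)}$. The same bound holds with $d^+$.

Let $\delta_j/n$ be the distance from $x$ to the $j$-th entry read. This entry is an end of the next bracket, so (2.3) gives $\delta_{j+1}\le C\sqrt{L\max(\delta_j,L)}$. As in (2.7), we conclude:

(5.1) On $\Omega_n$, for every key, the $k_0$-th and all later probes lie within $CL$ places of the rank of the key.

PROOF OF THEOREM 0.4(i). Fix $0<\varepsilon<1$. For the upper bound, discard the first $k_0$ probes, the first later probe on each side of $x$, and the last $\lceil\varepsilon L/\ln L\rceil$ probes.

At each remaining probe $m\ge\varepsilon L/\ln L$. By (2.3), $d^-+d^+\le C_\varepsilon m\ln L$. By (0.3), the left end, if replaced, moves by at least $md^-/(d^-+d^+)$ places, and similarly for the right end. So a probe which replaces an end at distance more than $(\ln L)^3/n$ from $x$ moves that end by at least $(\ln L)^2/C_\varepsilon$ places. By (5.1), there are $O(L/(\ln L)^2)$ such probes.

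All other remaining probes read distinct entries within $(\ln L)^3/n$ of $x$. By (2.2), there are at most $(1+\varepsilon)L/\ln L$ of them. Thus $H_n\le(1+2\varepsilon+o(1))L/\ln L$.

For the lower bound, put $T=\lfloor(1-\varepsilon)L/\ln L\rfloor$ and $\delta=(\ln L)^{-2}$. Use cells with $\ell=4T$, and condition as in Lemma 4.3. For a regular cell with midpoint $x$, let $E$ be the event that the search for $x$ takes at least $T$ probes. It is decided by at most $T$ cells.

Fix the contents of all other cells, and suppose that they come from a sample in $\Omega_n$. At least one neighbor of $x$ lies in its own cell. So $E$ occurs if none of the first $T$ probes falls there.

Otherwise, let the first probe in the cell read its $j$-th point. The number $j$ is determined by the other cells. Suppose that $j\le2T$. Require that $j-1$ points of the cell lie below $x-\delta/n$, that $T$ points lie in $(x-\delta/n,x)$, and that the rest lie above $x$. This has probability at least

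$$4^{-4T}(\delta/4T)^T=n^{-1+\varepsilon+o(1)}.$$

After that probe we have $d^-\le\delta$ and $d^+\ge2T$. The number of points between the left end of the cell and $\xi_{r:n}$ does not depend on the content of the cell. So (2.3) gives $m\le4d^++CL\le C_\varepsilon d^+\ln L$. Hence $md^-/(d^-+d^+)<1$ for large $n$, and the search reads the $T$ clustered points one after the other. For $j>2T$ use the mirror image.

Thus on $\Omega_n$ each regular cell has $\pi_l\ge n^{-1+\varepsilon+o(1)}$. Lemmas 4.2 and 1.1 and Borel–Cantelli show that eventually $H_n\ge T$. □

PROOF OF THEOREM 0.4(ii). By (5.1), $k_0$ steps of interpolation search confine the rank to $O(L)$ places. Bisection then finishes in $\log_2L+O(1)$ steps. Should the rank lie outside these places, which does not happen on $\Omega_n$, bisect the whole table.

For the lower bound, consider the keys $x=i/n\in[1/4,3/4]$. Let a strategy which has finished go on reading arbitrary entries. Call $x$ *$(j,w)$-hidden* if its first $j$ probes return values outside the window $(x-w/n,x+w/n)$.

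Use (3.1) with $\beta=1/100$, $w_1=\lceil\sqrt n/L\rceil$ and the largest order $k_1$ such that $2^{k_1}\le L/u$, where $u$ is a large constant. Every order statistic has density $O(\sqrt n)$ on $[1/5,4/5]$. So a given key fails to be $(1,w_1)$-hidden with probability $O(1/L)$. With probability tending to one, at least $n/4$ keys are $(1,w_1)$-hidden.

Let $w=w_j$ and $w'=w_{j+1}$. The windows in a residue class modulo $2w$ are disjoint. Given their counts and the points outside them, their contents are independent, and a probe inspects at most one of them. On $\Omega_n$ each count $M$ lies in $[w,4w]$.

For a $(j,w)$-hidden key, the next index does not depend on the content of its window. If this index belongs to no point of the window, the key is $(j+1,w')$-hidden. Otherwise suppose, by symmetry, that it belongs to the lower half of these points. The key is then $(j+1,w')$-hidden provided that at least $(M+1)/2$ of them lie below $x-w'/n$.

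This requires a binomial deviation of less than $3w'$, with variance between $w/5$ and $w$. By Lemma 1.2(b) and (3.2), it has probability at least $\exp(-50\beta2^{j-k_1}L)$. This is (3.3) with $\beta'=1/2$. The summation over classes in Lemma 3.1 and the recursion in Lemma 3.2 now apply without change. With probability tending to one, at least $n^{1/4}$ keys are $(k_1,w)$-hidden, where now $w=w_{k_1}$ satisfies $L\le w=O(L)$.

Choose the integer $s$ with $L/128<2^s\le L/64$. We claim that a $(k_1,w)$-hidden key needs $s$ further probes with probability at least $n^{-1/8}$, given the count $M\in[w,4w]$ and everything outside its window.

Put $\delta=2^{s-1}/n$ and $\theta=2^{s-1}/w$. The interval $(x-\delta,x+\delta)$ contains exactly $M_0=2^s-1$ points with probability at least

$$(M\theta/M_0)^{M_0}(1-\theta)^M\ge\exp(-5\cdot2^s).$$

Suppose that this happens, and disclose all other points. We proceed in stages $t=1,\ldots,s$. At the start of stage $t$ there are $2^{s-t+1}-1$ undisclosed points. They form a uniform sample on a subinterval of $(x-\delta,x+\delta)$ which contains $(x-\delta/2,x+\delta/2)$. One of them is a neighbor of $x$, so the search cannot end before it asks for one of them.

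When it does, disclose the lowest or the highest $2^{s-t}$ of these points, so as to include the one requested. Require them to lie within $2^{-t-1}\delta$ of the corresponding end of the subinterval. This has conditional probability at least $2^{-(t+2)2^{s-t}}$. Since $\sum_t2^{-t-1}\le1/2$, the description above holds again at the next stage.

As $\sum_t(t+2)2^{-t}=4$, all stages succeed with probability at least $\exp(-3\cdot2^s)$. The claim follows because $\exp(-8\cdot2^s)\ge n^{-1/8}$.

Finally apply Lemma 1.1, in each of the $2w$ classes, to the events that the search for a key is unfinished after $k_1+s-1$ probes. Here $h=k_1+s$, and with probability tending to one some class has $\sum\pi_l\ge n^{1/8}/(2w)$. Hence, with probability tending to one,

$$H_n\ge k_1+s\ge2\log_2L-C.\qquad\square$$

## REFERENCES

[1] AHIDAR-COUTRIX, A. (2026). Bahadur–Kiefer theory for the sliced quantile process. arXiv:2612.23403.

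[2] ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[3] BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37**, 577–580.

[4] CHUNG, K. L. (1949). An estimate concerning the Kolmogoroff limit distribution. *Trans. Amer. Math. Soc.* **67**, 36–50.

[5] DEHEUVELS, P. and MASON, D. M. (1990). Bahadur–Kiefer-type processes. *Ann. Probability* **18**, 669–697.

[6] DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probability* **20**, 1248–1287.

[7] DERRIDA, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46**, 401–407.

[8] EINMAHL, J. H. J. (1996). A short and elementary proof of the main Bahadur–Kiefer theorem. *Ann. Probability* **24**, 526–531.

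[9] FRANGURIDI, G., GAFAROV, B. and WÜTHRICH, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.

[10] GONNET, G. H. (1981). Expected length of the longest probe sequence in hash code searching. *J. Assoc. Comput. Mach.* **28**, 289–304.

[11] GONNET, G. H., ROGERS, L. D. and GEORGE, J. A. (1980). An algorithmic and complexity analysis of interpolation search. *Acta Inform.* **13**, 39–52.

[12] JUREČKOVÁ, J. and MALÝ, M. (1995). The asymptotics for studentized $k$-step M-estimators of location. *Sequential Anal.* **14**, 229–245.

[13] KIEFER, J. (1970). Deviations between the sample quantile process and the sample d.f. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 299–319. Cambridge Univ. Press.

[14] MASON, D. M., SHORACK, G. R. and WELLNER, J. A. (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. verw. Gebiete* **65**, 83–97.

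[15] MOGUL'SKII, A. A. (1979). On the law of the iterated logarithm in Chung's form for functional spaces. *Theory Probab. Appl.* **24**, 405–413.

[16] PERL, Y., ITAI, A. and AVNI, H. (1978). Interpolation search: a log log N search. *Comm. ACM* **21**, 550–553.

[17] PETERSON, W. W. (1957). Addressing for random-access storage. *IBM J. Res. Develop.* **1**, 130–146.

[18] SHORACK, G. R. (1982). Kiefer's theorem via the Hungarian construction. *Z. Wahrsch. verw. Gebiete* **61**, 369–373.

[19] STOUT, W. F. (1974). *Almost Sure Convergence*. Academic Press, New York.

[20] STUTE, W. (1982). The oscillation behavior of empirical processes. *Ann. Probability* **10**, 86–107.

[21] WELLNER, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. verw. Gebiete* **45**, 73–88.

[22] YAO, A. C. and YAO, F. F. (1976). The complexity of searching an ordered random table. In *Proc. 17th Annual Symposium on Foundations of Computer Science* 173–177. IEEE.
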